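\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\title{\textbf{A Short Proof of the Four-Depth Theorem for $D$-Optimal $2^K$ Paired Comparison Designs with Third-Order Interactions}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{abstract}
Consider linear paired comparisons in which $S\geq4$ out of $K$ two-level attributes are shown and all interactions of up to four attributes are estimated. A theorem of Nyarko states that a $D$-optimal approximate design uses at most four comparison depths, contained in two pairs of adjacent integers. We give a short self-contained proof by a single exchange of weight among five depths. It needs neither the variance function nor the equivalence theorem.
\end{abstract}

\section{Introduction}
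In a paired comparison experiment a respondent sees two alternatives, described by the levels of several attributes, and reports how strongly one is preferred to the other. The description may contain all attributes (full profiles) or a fixed number of them (partial profiles). A basic question in planning such an experiment is in how many attributes the two alternatives should differ. This number is the comparison depth. For background see \citet{GS15}.

The answer depends on the interactions in the model. First-order interactions were treated by \citet{vB87} and \citet{GGHS03}. For second-order interactions and full profiles of two-level attributes, \citet{NS19} showed that at most three depths occur. For third-order interactions and full or partial profiles, \citet[Theorem~3]{N21} showed that a $D$-optimal design uses at most four depths, of the form $d^*,d^*+1,d_1^*,d_1^*+1$. A version for more than two levels is given in \citet{N19}. The last three papers share one method. They evaluate and invert the information matrix of an invariant design, derive the variance function, apply the equivalence theorem of \citet{KW60}, and read off the support from the shape of a polynomial.

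This note proves the theorem of \citet{N21} more directly. Suppose that a design uses a depth which is at distance at least two from both its smallest and its largest depth. An explicit exchange of weight then gains information on the third-order interactions and loses none on the other effects, so the design is not optimal.

The ingredients have a history. Invariant designs are standard \citep{S96,GGHS03}, and the parity count below occurs in the variance calculations of \citet{NS19} and \citet{N21}. Replacing a design by another with the same lower moments goes back to \citet{dlG54} and \citet{K59}, and was developed by \citet{Y10} and \citet{DM11}. Divided differences and pairs of adjacent support points are familiar from the discrete moment problem \citep{P90}. Our contribution is to apply these ideas to the distribution of the comparison depth. No result of these papers is assumed.

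Sections~2 and~3 fix the setting and the model. Section~4 states the results, and Section~5 compares the argument with the earlier one. The proofs are in the Appendix.

\section{General Setting}
The response to a pair $(\mathbf i,\mathbf j)$ of alternatives from a finite design region $\mathcal X$ is modelled as
\begin{equation}\label{eq:model}
Y(\mathbf i,\mathbf j)=(\mathbf f(\mathbf i)-\mathbf f(\mathbf j))^\top\boldsymbol\beta+\varepsilon ,
\end{equation}
where $\mathbf f$ is a known vector of regression functions, $\boldsymbol\beta$ is unknown, and the errors are centred, uncorrelated and of equal variance. Throughout, a design is an approximate design in the sense of \citet{K59}, that is, a probability distribution $\xi$ on $\mathcal X$. Its information matrix is
\begin{equation}\label{eq:info}
\mathbf M(\xi)=\sum_{(\mathbf i,\mathbf j)\in\mathcal X}\xi(\mathbf i,\mathbf j)\,(\mathbf f(\mathbf i)-\mathbf f(\mathbf j))(\mathbf f(\mathbf i)-\mathbf f(\mathbf j))^\top ,
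\end{equation}
and $\xi^*$ is $D$-optimal if it maximizes $\det\mathbf M(\xi)$ over all designs.

\section{Third-Order Interactions Model}
There are $K$ attributes, of which $S$ are shown in each comparison, where $4\leq S\leq K$. The number $S$ is the profile strength, and $S=K$ gives full profiles. An alternative is a vector $\mathbf i=(i_1,\dots,i_K)$ with $i_k=\pm1$ for the $S$ attributes shown and $i_k=0$ for the others. The design region $\mathcal X^{(S)}$ consists of all ordered pairs of alternatives which show the same $S$ attributes.

The model has one parameter for each set $A\subseteq\{1,\dots,K\}$ with $1\leq|A|\leq4$. The component of $\mathbf f(\mathbf i)-\mathbf f(\mathbf j)$ belonging to $A$ is
\begin{equation}\label{eq:g}
g_A(\mathbf i,\mathbf j)=\prod_{k\in A}i_k-\prod_{k\in A}j_k .
\end{equation}
There are $p_r=\binom Kr$ sets of size $r$. They represent the main effects for $r=1$ and the first-, second- and third-order interactions for $r=2,3,4$.

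\section{Optimal Designs}
For $d=0,\dots,S$ let $\mathcal X^{(S)}_d$ be the set of pairs of comparison depth $d$, that is, with $i_k\neq j_k$ for exactly $d$ attributes. The \emph{depth weights} of a design $\xi$ are $w_d=\xi(\mathcal X^{(S)}_d)$, and $\xi$ \emph{uses} depth $d$ if $w_d>0$. Every probability vector $w=(w_0,\dots,w_S)$ is the vector of depth weights of the invariant design $\bar\xi_w=\sum_d w_d\bar\xi_d$, where $\bar\xi_d$ is uniform on $\mathcal X_d^{(S)}$.

For a pair of depth $d$, let $n_r(d)$ be the number of ways to choose $r$ of the shown attributes so that an odd number of them differ between the alternatives. This odd number is one or three, so
\begin{equation}\label{eq:n}
\begin{aligned}
n_1(d)&=d, &\qquad n_3(d)&=d\binom{S-d}{2}+\binom d3,\\
n_2(d)&=d(S-d), & n_4(d)&=d\binom{S-d}{3}+\binom d3(S-d).
\end{aligned}
\end{equation}
There is no need to expand these expressions. As polynomials in $d$, the first three have degree at most three, while $n_4$ has degree four and leading coefficient $-\frac16-\frac16=-\frac13$. Put
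\begin{equation}\label{eq:h}
h_r(w)=\frac4{p_r}\sum_{d=0}^S w_d\,n_r(d),\qquad \Phi(w)=\prod_{r=1}^4h_r(w)^{p_r}.
\end{equation}
The following lemma reduces the design problem to the choice of $w$.

\begin{lemma}\label{lem:det}
Every design $\xi$ with depth weights $w$ satisfies $\det\mathbf M(\xi)\leq\Phi(w)$. Equality holds for $\bar\xi_w$, whose information matrix is diagonal with entry $h_{|A|}(w)$ in position $A$.
\end{lemma}

We can now state the main result, which is Theorem~3 of \citet{N21}. The design is not assumed to be invariant.

\begin{theorem}\label{thm:main}
Let $4\leq S\leq K$, and let $\xi^*$ be any $D$-optimal approximate design on $\mathcal X^{(S)}$ in the third-order interactions model. If $a$ and $b$ are the smallest and the largest depth used by $\xi^*$, then every depth it uses belongs to
\[
\{a,\ a+1,\ b-1,\ b\}.
\]
Thus $\xi^*$ is supported on at most four comparison depths $d^*,d^*+1,d_1^*,d_1^*+1$, where $d^*=a$ and $d_1^*=b-1$.
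\end{theorem}

The exchange behind the theorem is easiest to see on five consecutive depths. Adding $(-\eta,4\eta,-6\eta,4\eta,-\eta)$ to their weights preserves the mean of every cubic polynomial in $d$. It therefore leaves $h_1,h_2,h_3$ unchanged, while it raises the mean of $n_4$ by $8\eta$. The proof does the same with unequally spaced depths.

Two supplements follow, neither of which is needed for Theorem~\ref{thm:main}. The first justifies speaking of \emph{the} optimal depths.

\begin{corollary}\label{cor:unique}
For fixed $4\leq S\leq K$, all $D$-optimal approximate designs in this model have the same depth weights.
\end{corollary}

The second shows that the number four cannot be lowered in general. The optimality of the design in it is known \citep[Theorem~4]{N21}; see also \citet[Theorem~4]{GGHS03}.

\begin{corollary}\label{cor:four}
For $S=K=4$ the design $\frac4{15}\bar\xi_1+\frac6{15}\bar\xi_2+\frac4{15}\bar\xi_3+\frac1{15}\bar\xi_4$ is $D$-optimal, and every $D$-optimal approximate design uses all four depths $1,2,3,4$.
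\end{corollary}

\section{Discussion}
The proof in \citet{N21} involves two enumerations. One counts the pairs in an orbit to obtain the information matrix, and the other counts interaction terms to obtain the variance function. Both rely on earlier papers for the terms of lower order. The equivalence theorem then shows that the depths used maximize a quartic over the integers $0,\dots,S$. It remains to determine how such maximizers can be placed, which includes the possibility that one of them is the endpoint $S$.

The present proof keeps the symmetry and the count \eqref{eq:n}. It dispenses with the enumeration of orbits, the inverse matrix, the variance function, the equivalence theorem and the analysis of the shape of the quartic. In their place it uses two elementary inequalities in Lemma~\ref{lem:det} and one interpolation identity. The number of depths and their adjacency are obtained in the same step, with no separate case for an endpoint.

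The exchange also explains why the pattern is not special to the determinant. It increases the information matrix of an invariant design in the Loewner order, so the same pattern holds, for example, for invariant $A$-optimal designs. Like the original theorem, Theorem~\ref{thm:main} does not locate $a$ and $b$. For checking a numerical candidate the equivalence theorem remains useful, and Lemma~\ref{lem:det} and \eqref{eq:count} below give the variance function of a nonsingular $\bar\xi_w$ at depth $d$ at once as $\sum_{r=1}^4 4n_r(d)/h_r(w)$. This is Theorem~2 of \citet{N21}.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
If $A$ contains an attribute that is not shown, then $g_A=0$. Otherwise both products in \eqref{eq:g} are $\pm1$, and they are opposite exactly when $A$ contains an odd number of differing attributes. Hence every pair of depth $d$ satisfies
\begin{equation}\label{eq:count}
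\sum_{|A|=r}g_A(\mathbf i,\mathbf j)^2=4n_r(d).
\end{equation}
So the $p_r$ diagonal entries of $\mathbf M(\xi)$ with $|A|=r$ have arithmetic mean $h_r(w)$, and their product is at most $h_r(w)^{p_r}$. The determinant of a positive semidefinite matrix is at most the product of its diagonal entries (Hadamard's inequality). Thus $\det\mathbf M(\xi)\leq\Phi(w)$.

The design $\bar\xi_w$ is preserved by permuting the attributes, so its diagonal entries with $|A|=r$ all equal their mean $h_r(w)$. It is also preserved by reversing the sign of attribute $k$ in both alternatives. For $A\neq B$ take $k$ in exactly one of the two sets. The reversal turns $g_Ag_B$ into $-g_Ag_B$, so the $(A,B)$ entry of $\mathbf M(\bar\xi_w)$ is zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:det} the depth weights $w$ of $\xi^*$ maximize $\Phi$. Since $n_r(1)=\binom{S-1}{r-1}>0$, the maximum is positive, and so all $h_r(w)>0$.

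Suppose that $w_c>0$ for some $c$ with $a+1<c<b-1$. Let
\[
T=\{a,\ a+1,\ c,\ b-1,\ b\},\qquad
\lambda_d=\prod_{t\in T\setminus\{d\}}\frac1{d-t}\quad(d\in T),
\]
and let $\lambda_d=0$ for $d\notin T$. For a polynomial $q$ of degree at most four, Lagrange's formula $q(x)=\sum_{d\in T}\lambda_d\,q(d)\prod_{t\in T\setminus\{d\}}(x-t)$ shows that
\begin{equation}\label{eq:lagrange}
\sum_d\lambda_d\,q(d)=\text{the coefficient of $x^4$ in $q(x)$}.
\end{equation}
Along $T$ the signs of $\lambda_d$ are $+,-,+,-,+$. Thus $\lambda_d$ is positive only at $a$, $c$ and $b$, where $w_d$ is positive too, and $w'=w-\delta\lambda$ is nonnegative for small $\delta>0$. Applying \eqref{eq:lagrange} to $q=1,n_1,n_2,n_3,n_4$ gives
\[
\sum_d w'_d=1,\qquad h_r(w')=h_r(w)\quad(r=1,2,3),\qquad h_4(w')=h_4(w)+\frac{4\delta}{3p_4}.
\]
Hence $\Phi(w')>\Phi(w)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unique}]
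Let $w$ and $w'$ both maximize $\Phi$, and put $v=(w+w')/2$. Then $h_r(v)\geq\sqrt{h_r(w)h_r(w')}>0$, and the first inequality is strict unless $h_r(w)=h_r(w')$. By maximality, $h_r(w)=h_r(w')$ for all $r$, and $\bar\xi_v$ is $D$-optimal. By Theorem~\ref{thm:main} applied to $\bar\xi_v$, both $w$ and $w'$ vanish outside one set of at most four depths. The polynomials $1,n_1,n_2,n_3$ have degrees exactly $0,1,2,3$, so $\sum_d(w_d-w'_d)q(d)=0$ for every $q$ of degree at most three. Taking $q$ equal to one at any one of these depths and zero at the others gives $w=w'$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:four}]
Here $(p_1,p_2,p_3,p_4)=(4,6,4,1)$. The vector $(n_1,n_2,n_3,n_4)$ is zero at $d=0$, and at $d=1,2,3,4$ it equals
\[
(1,3,3,1),\quad(2,4,2,0),\quad(3,3,1,1),\quad(4,0,4,0).
\]
Each of these has sum $8$, so $\sum_r p_rh_r(w)\leq32$ for every $w$. The inequality of the arithmetic and geometric means gives $\Phi(w)\leq(32/15)^{15}$. The stated weights yield $h_r(w)=32/15$ for all $r$ and attain this bound. Lemma~\ref{lem:det} gives optimality, and Corollary~\ref{cor:unique} gives the last assertion.
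\end{proof}

\end{document}
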